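# ON OPTIMAL RECOVERY OF THE EMPIRICAL DISTRIBUTION OF REGRESSION ERRORS

Claude

*Autonomous unpublished manuscript*

The errors of a linear model are not observed, and their empirical distribution function is usually replaced by that of the residuals. We ask how close to it, in Kolmogorov distance, any statistic can come. The model has fixed dimensions, a bounded, centred and convergent design and a smooth error distribution, and it is locally asymptotically normal with an efficient estimator of the coefficients. The optimal rate is $n^{-3/4}(\log n)^{1/2}$, and we find the exact asymptotic minimax risk for bounded continuous monotone losses. The residual distribution function has the optimal rate, but it is never the centre of a shortest band. For scalar errors the shortest band is narrower by exactly $\sqrt2$ at every confidence level. For vector errors this factor is reached if and only if an explicit body is convex.

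## 1. INTRODUCTION

Let $\tilde F_n$ and $\hat F_n$ be the empirical distribution functions of the errors and of the residuals in a linear model. Up to a term proportional to the mean of the regressors, they differ by $o_P(n^{-1/2})$; see Koul [13], and Mammen [15] for what changes in growing dimension. Wang et al. [19] compare a smoothed residual distribution function with $\tilde F_n$ in autoregression. Such first-order results cannot tell which substitute for $\tilde F_n$ is best.

Lachout [14, Case 3] examined the remainder at the scale $n^{-3/4}$, for vector errors. Its Gaussian limit takes independent values at points with no common coordinate. The limit is therefore unbounded, and convergence in the Skorokhod space fails. For the residuals themselves, the order $n^{-3/4}$ is obtained there at a fixed point and for diagonal designs.

This suggests a question. Is the roughness a defect of $\hat F_n$, or is it an obstacle to every reconstruction of $\tilde F_n$? We show that the rate is unavoidable and that the constant can be improved, and we determine by how much. Realised errors have been treated as unknowns in Bayesian residual analysis [3], but we know of no earlier lower bound or optimal procedure for this problem.

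Theorem 1 shows that the normalised Kolmogorov distances between nearby residual distribution functions converge to a deterministic metric. It belongs to the family of Bahadur–Kiefer laws [12], [6], which have multivariate versions for copulas [5] and directional quantiles [1], and its proof uses their customary tools. The main results, Theorems 2 and 3, solve the recovery problem in terms of this metric.

Several ideas are borrowed. The inequalities (7) are those behind Isbell's injective hull [10], formula (8) is modelled on McShane's extension [16], and the lower bound uses the Bayesian argument of Hájek [9] and Le Cam. Donoho [7] connected sup-norm minimax risk with optimal recovery in another setting. A gain from estimators lying outside the fitted family is known in density estimation [2].

We use the following notation.

- $t^j$ is the $j$-th coordinate of $t$, and inequalities between vectors are coordinatewise.
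- $|\cdot|$ is the Euclidean norm or the length of an interval, and $B_M=\{s\in\mathbb R^d:|s|\le M\}$.
- $\|\cdot\|$ is the supremum norm of a function, and $I[\cdot]$ is an indicator.
- $a_n=n^{-3/4}(\log n)^{1/2}$.
- $C$ is a constant, independent of $n$, which may change from line to line.

## 2. MAIN RESULTS

Consider the model
$$Y_i=X_i\beta+e_i,\qquad i=1,\dots,n. \tag{1}$$
Here $\beta\in\mathbb R^d$, the $X_i$ are non-random $k\times d$ matrices which may depend on $n$, and the $e_i$ are i.i.d. in $\mathbb R^k$ with distribution function $F$. The dimensions $k,d$ are fixed. Put $\bar X_n=n^{-1}\sum_iX_i$ and
$$G_b(t)=\frac1n\sum_{i=1}^nI[Y_i-X_ib<t].$$
Thus $\tilde F_n=G_\beta$, and $\hat F_n=G_{\hat\beta_n}$ for an estimator $\hat\beta_n$. We write $Z_n=\sqrt n(\beta-\hat\beta_n)$. The remainder studied in [14] is
$$R_n(t,s)=G_{\beta+s/\sqrt n}(t)-\tilde F_n(t)-n^{-1/2}\nabla F(t)\bar X_ns. \tag{2}$$

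We shall use four assumptions.

**(A1)** $F$ is differentiable and $\nabla F$ is Lipschitz on $\mathbb R^k$.

**(A2)** The $X_i$ are uniformly bounded. Their empirical distribution converges weakly to the law of a random matrix $X$ with $\mathsf EX^\top X$ positive definite.

**(A3)** $\bar X_n=O(n^{-1/4})$.

**(A4)** For each $s$, the likelihood ratio $L_n(s)$ of $\beta+s/\sqrt n$ against $\beta$ satisfies, under $\beta$,
$$\log L_n(s)=s^\top\Delta_n-\tfrac12s^\top Js+o_P(1),\qquad \Delta_n\xrightarrow{d}N(0,J),$$
with $J$ positive definite.

Assumption (A4) is the usual local asymptotic normality. It holds with $J=\mathsf EX^\top\mathcal IX$ when $F$ has a finite Fisher information matrix $\mathcal I$ for location.

In a model with an intercept, (A3) is arranged by centring the regressors and absorbing the intercept into the errors. Then $\bar e_n=\bar Y_n$ is observed, so our problem is equivalent to recovering the empirical distribution function of the centred errors $e_i-\bar e_n$.

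**Definition 1.** For $s\in\mathbb R^d$ put $m_j(s)=\mathsf E|(Xs)^j|$ and
$$\delta(s)=\sup_{t\in\mathbb R^k}\ \sum_{j=1}^k\sqrt{\partial_jF(t)\,m_j(s)}. \tag{3}$$

The $m_j$ are seminorms with no common nonzero root, and the $\partial_jF$ are bounded (Lemma 1). Hence $\delta$ is continuous, subadditive and positive off the origin, and $\delta(cs)=|c|^{1/2}\delta(s)$. In particular, $\delta(s-s')$ is a metric.

**Theorem 1.** *Under* (A1) *and* (A2), *for every* $M$,
$$\sup_{s,s'\in B_M}\Big|a_n^{-1}\|R_n(\cdot,s)-R_n(\cdot,s')\|-\delta(s-s')\Big|\xrightarrow{P}0. \tag{4}$$
*Consequently, if* $Z_n=O_P(1)$, *then*
$$\|\hat F_n-\tilde F_n-\nabla F\,\bar X_n(\hat\beta_n-\beta)\|=a_n\big(\delta(Z_n)+o_P(1)\big). \tag{5}$$

The limiting variance of $n^{3/4}R_n(t,s)$ is $\sum_j\partial_jF(t)m_j(s)$. Formula (3) adds standard deviations instead of variances, because the $k$ faces of an orthant can be moved to extreme positions separately.

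Under (A3) the last term of (2) is $o(a_n)$. Theorem 1 then gives, for every $M$,
$$\varepsilon_n(M):=\sup_{s,s'\in B_M}\Big|a_n^{-1}\|G_{\beta+s/\sqrt n}-G_{\beta+s'/\sqrt n}\|-\delta(s-s')\Big|\xrightarrow{P}0. \tag{6}$$
The law of $\varepsilon_n(M)$ does not depend on $\beta$.

**Definition 2.** $\mathcal R$ is the set of continuous functions $\rho:\mathbb R^d\to[0,\infty)$ such that
$$\rho(s)+\rho(s')\ge\delta(s-s')\qquad\text{for all }s,s'. \tag{7}$$

**Definition 3.** Put $H_z=G_{\hat\beta_n+z/\sqrt n}$. For $\rho\in\mathcal R$ and $M_n>0$ define the statistic
$$T_n^\rho(t)=\frac12\Big\{\sup_{|z|\le M_n}\big(H_z(t)-a_n\rho(z)\big)+\inf_{|z|\le M_n}\big(H_z(t)+a_n\rho(z)\big)\Big\}. \tag{8}$$

For $k=1$ this function increases from $0$ to $1$. For $k\ge2$ it is coordinatewise monotone, but we do not claim that it is a distribution function.

**Theorem 2.** *Assume* (A1)–(A3) *and* $Z_n=O_P(1)$. *There is a sequence* $M_n\to\infty$, *depending only on* $F$ *and the design, such that for every* $\rho\in\mathcal R$
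$$\|T_n^\rho-\tilde F_n\|\le a_n\big(\rho(Z_n)+o_P(1)\big).$$

By (5), the error of $\hat F_n$ corresponds to the particular choice $\rho=\delta$. The next theorem shows that no estimator improves on the best choice of $\rho$.

An *estimator* is any bounded function $T_n$ on $\mathbb R^k$ computed from the data, with $\|T_n-G_b\|$ jointly measurable in the data and $b$. It may use the knowledge of $F$. Let $Z\sim N(0,J^{-1})$. We call $\hat\beta_n$ *efficient* if it is regression equivariant and $Z_n\xrightarrow{d}Z$. For normal errors the generalised least squares estimator is efficient.

**Theorem 3.** *Assume* (A1)–(A4). *Let* $\ell:[0,\infty)\to[0,\infty)$ *be nondecreasing and left-continuous. Then the infimum*
$$V(\ell)=\inf_{\rho\in\mathcal R}\mathsf E\,\ell(\rho(Z)) \tag{9}$$
*is attained, and for every* $\beta_0$ *and all estimators* $T_n$,
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|\beta-\beta_0|\le c/\sqrt n}\mathsf E_\beta\,\ell\big(a_n^{-1}\|T_n-\tilde F_n\|\big)\ge V(\ell). \tag{10}$$
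*If* $\ell$ *is also bounded and continuous,* $\hat\beta_n$ *is efficient and* $\rho$ *minimises* (9), *then* $T_n^\rho$ *gives equality in* (10).

The minimising $\rho$ depends on the model through $\delta$ and $J$. The three theorems are proved in Section 4.

## 3. APPLICATIONS

Throughout this section (A1)–(A4) hold and $\hat\beta_n$ is efficient. Let $\gamma$ and $\psi$ be the law and the density of $Z$. Diameters are taken in the metric $\delta(s-s')$.

We need the Prékopa–Leindler inequality. If $g_0,g_1,h\ge0$ are integrable and $h(\frac{x+y}2)^2\ge g_0(x)g_1(y)$ for all $x,y$, then $(\int h)^2\ge\int g_0\int g_1$. If both sides are equal and positive, then $h$ agrees almost everywhere with a log-concave function (Dubuc [8]).

**Case 1 (the largest possible gain).** For every loss as in Theorem 3,
$$\mathsf E\,\ell\big(\delta(Z)/\sqrt2\big)\le V(\ell)\le\mathsf E\,\ell(\delta(Z)).$$
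In particular, the rate $a_n$ cannot be improved.

*Proof.* The upper bound holds because $\delta\in\mathcal R$. For the lower bound we adapt the Brunn–Minkowski proof of the isodiametric inequality. Let $A$ be compact with $\operatorname{diam}A\le2x$. By homogeneity, $\frac12(A-A)\subset B:=\{\delta\le\sqrt2x\}$. The density $\psi$ is even and log-concave. Applying the Prékopa–Leindler inequality to $\psi I_A$, $\psi I_{-A}$ and $\psi I_B$ gives
$$\gamma(A)\le P(\delta(Z)\le\sqrt2x). \tag{11}$$
For $\rho\in\mathcal R$ we may take $A=\{\rho\le x\}$. So $\rho(Z)$ is stochastically at least $\delta(Z)/\sqrt2$. □

We shall also need a strict triangle inequality. Let $\Omega$ be the set of $s$ such that $m_j(s)>0$ for every $j$ with $m_j\not\equiv0$. Its complement is a finite union of proper subspaces. For $s,s'\in\Omega$ there is $\vartheta<1$ such that, for all $j$,
$$\sqrt{m_j(s-s')}\le\sqrt{m_j(s)+m_j(s')}\le\vartheta\Big(\sqrt{m_j(s)}+\sqrt{m_j(s')}\Big).$$
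Therefore
$$\delta(s-s')<\delta(s)+\delta(s'),\qquad s,s'\in\Omega. \tag{12}$$

Fix $\alpha\in(0,1)$. Call a half-width $w$ *attainable* if some estimators satisfy
$$\liminf_n\ \inf_\beta P_\beta\big(\|T_n-\tilde F_n\|\le wa_n\big)\ge1-\alpha .$$
Let $w_\alpha$ be the infimum of the attainable half-widths. If only $T_n=\hat F_n$ is allowed, then by (5) the infimum is the $(1-\alpha)$-quantile $q_\alpha$ of $\delta(Z)$.

**Case 2 (shortest bands).** We have
$$w_\alpha=\min\big\{\tfrac12\operatorname{diam}A:\ A\text{ compact},\ \gamma(A)\ge1-\alpha\big\} \tag{13}$$
and
$$q_\alpha/\sqrt2\le w_\alpha<q_\alpha. \tag{14}$$
Equality holds on the left if and only if $\{\delta\le1\}$ is convex.

*Proof.* a) The minimum in (13) exists by Blaschke's selection theorem. Indeed, a minimising sequence lies in a fixed ball, and in the Hausdorff metric the diameter is continuous and $\gamma$ is upper semicontinuous.

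Suppose that $w$ is attainable. Theorem 3 with $\ell(x)=I[x>w]$ provides $\rho\in\mathcal R$ with $P(\rho(Z)>w)\le\alpha$. The set $\{\rho\le w\}$ is compact and has diameter at most $2w$. This proves "$\ge$" in (13).

Conversely, for compact $A$ consider the envelope
$$\underline F_n=\min_{z\in A}H_z,\qquad \overline F_n=\max_{z\in A}H_z. \tag{15}$$
It contains $\tilde F_n=H_{Z_n}$ whenever $Z_n\in A$. By (6),
$$\|\overline F_n-\underline F_n\|=\sup_{z,z'\in A}\|H_z-H_{z'}\|=a_n(\operatorname{diam}A+o_P(1)).$$
Take for $A$ a small closed neighbourhood of a minimiser in (13), so that $\liminf P(Z_n\in A)\ge1-\alpha$. Take for $T_n$ the midline of (15). By equivariance the coverage does not depend on $\beta$. Shrinking the neighbourhood proves "$\le$".

b) Write $q=q_\alpha$. For a Borel cone $K$, polar coordinates give
$$\gamma(K\cap\{\delta\le x\})=\int_{K\cap S^{d-1}}\int_0^{x^2/\delta(\omega)^2}\psi(r\omega)r^{d-1}\,dr\,d\omega .$$
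So the distribution function of $\delta(Z)$ is continuous and strictly increasing on $[0,\infty)$. The left inequality in (14) now follows from (11).

If it is an equality, a minimiser in (13) gives equality in (11). By Dubuc's theorem, $\{\delta\le q\}$ differs from a convex set by a null set. Being the closure of its interior, it is convex. Conversely, if it is convex, then $\delta^2$ is a norm and $\{\delta\le q\}$ has diameter $\sqrt2q$.

c) Let $p(K)$ be the derivative at $x=q$ of the last integral. It is the integral of a positive continuous function over $K\cap S^{d-1}$. Choose a cone $K$ over a compact subset of $\Omega\cap S^{d-1}$ with $p(K)>\frac23p(\mathbb R^d)$. For small $\eta>0$ put
$$A=\{\delta\le q-\eta\}\cup\{s\in K:\ q-\eta\le\delta(s)\le q+\eta/2\}.$$
Then
$$\gamma(A)=1-\alpha+\eta\big(\tfrac32p(K)-p(\mathbb R^d)\big)+o(\eta)\ge1-\alpha .$$
Two points of $A$, at least one of them in the first part, are at distance at most $2q-\eta/2$. By (12) and compactness, $K\cap\{\delta=q\}$ has diameter less than $2q$. For small $\eta$ the same holds for the second part of $A$. Hence $\operatorname{diam}A<2q$. □

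**Case 3 (scalar and vector errors).** Let $k=1$ and let $f$ be the error density. Then $\delta^2=\|f\|m_1$ is a norm, so
$$w_\alpha=q_\alpha/\sqrt2\qquad\text{for every }\alpha .$$
An optimal band is the envelope (15) over $A=\{m_1\le r_\alpha\}$, where $r_\alpha$ is the $(1-\alpha)$-quantile of $m_1(Z)$. Its construction does not involve $\|f\|$. The confidence set for $\beta$ that it uses is a ball of the norm $\mathsf E|Xs|$, which need not be the Wald ellipsoid.

In contrast, let $k=d=2$, let $X_i$ be a scalar $x_i$ times the identity matrix, and let the errors be standard normal. Then both inequalities in (14) are strict.

*Proof.* The first part follows from Case 2 and its proof, since $\gamma(\partial A)=0$.

In the second, $m_j(s)=\mu|s^j|$ with $\mu>0$, and $F(t)=\Phi(t^1)\Phi(t^2)$. With $\varphi=\Phi'$ we have $\delta(1,0)=\sqrt{\mu\varphi(0)}$. For large $u$ put $\eta=\varphi(u)/u$, so that $\eta\ge1-\Phi(u)$. Taking $t=(0,u)$ in (3) gives
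$$\delta(1,\eta)\ge(1-\eta)\,\delta(1,0)+\eta\sqrt{\mu u/2}.$$
Letting $u\to\infty$ shows that $\delta^2$ is not Lipschitz near $(1,0)$. So it is not a norm, and $\{\delta\le1\}$ is not convex. □

The last case concerns the loss $\ell(x)=x$. Here (10) bounds the mean error of every estimator. We assert attainment only in the sense of Theorem 2, that is, by the mean of the limit law of the bound $\rho(Z_n)$.

**Case 4 (mean error).** For $\ell(x)=x$,
$$V(\ell)=\tfrac12\max\mathsf E\,\delta(Z-Z')<\mathsf E\,\delta(Z), \tag{16}$$
where the maximum is over all couplings of two vectors with law $\gamma$.

Suppose moreover that $\delta(s)=\kappa|J^{1/2}s|^{1/2}$ for a constant $\kappa$, as is always true for $d=1$. Let $Q$ be the quantile function of the $\chi_d$ distribution. Then
$$V(\ell)=\frac\kappa2\int_0^1\sqrt{Q(u)+Q(1-u)}\,du. \tag{17}$$
Put $r_0=Q(\frac12)$ and define $\tau$ by $\tau(Q(u))=Q(1-u)$. A minimiser is $\rho(z)=\kappa g(|J^{1/2}z|)$, where
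$$g(r)=\sqrt{r_0/2}+\int_{r_0}^r\frac{dx}{2\sqrt{x+\tau(x)}} .$$

*Proof.* By (7), $2\mathsf E\rho(Z)\ge\mathsf E\delta(Z-Z')$ for every coupling and every $\rho\in\mathcal R$.

The cost $\delta(z-z')$ is continuous and bounded by the integrable function $\delta(z)+\delta(z')$. By Kantorovich duality [18, Theorems 4.1 and 5.10], the maximum in (16) exists. It equals the infimum of $\mathsf Eg_0(Z)+\mathsf Eg_1(Z)$ over integrable pairs with $g_0(z)+g_1(z')\ge\delta(z-z')$. For such a pair, $(g_0+g_1)/2$ satisfies (7), so by Lemma 3(a) it dominates a member of $\mathcal R$. This proves the equality in (16). The strict inequality follows from (12), because $\gamma(\Omega)=1$.

For the second part, note that $\tau$ is a smooth decreasing involution of $(0,\infty)$, so $g'(\tau(r))=g'(r)$. Differentiation and the value at $r_0$ give
$$g(r)+g(\tau(r))=\sqrt{r+\tau(r)} .$$
The derivative of $x\mapsto g(x)-\sqrt{r+x}$ has the sign of $x-\tau(r)$. Hence $g(r)+g(x)\ge\sqrt{r+x}$ for all $r,x>0$, and by continuity for $r,x\ge0$. Thus $\rho\in\mathcal R$.

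Let $R=|J^{1/2}Z|$ and $Z'=-\tau(R)Z/R$. Then $Z'$ has law $\gamma$ and
$$\delta(Z-Z')=\kappa\sqrt{R+\tau(R)}=\rho(Z)+\rho(Z').$$
So both $\rho$ and this coupling are optimal, and (17) follows. □

The same coupling occurs in transport with Coulomb cost [4]. For $d=1$, numerical integration of (17) gives $V(\ell)\approx0.76\,\mathsf E\delta(Z)$.

## 4. PROOFS OF THEOREMS

Let $e$ denote a vector with distribution function $F$.

**Lemma 1.** *Under* (A1), *each* $e^j$ *has a bounded density* $f_j$ *vanishing at infinity, and* $0\le\partial_jF(t)\le f_j(t^j)$. *For* $j\ne l$ *and intervals* $U,U'$ *with* $U$ *bounded,*
$$P(e^j\in U,\ e^l\in U')\le C|U|\min\big\{|U'|,\ P(e^l\in U')^{1/2}\big\}. \tag{18}$$

*Proof.* Let $L$ be the Lipschitz constant of $\nabla F$. Marginal distribution functions are pointwise limits of sections of $F$, so they also have $L$-Lipschitz gradients. Taking a mixed second difference gives the bound $L|U||U'|$.

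The function $x\mapsto P(e^j<x,\ e^l\in U')$ has a $2L$-Lipschitz derivative $g\ge0$. The area under its graph shows that
$$g(x)^2\le2L\int g=2L\,P(e^l\in U'),$$
which gives the other bound. Likewise $f_j$ is Lipschitz and integrable, hence bounded and vanishing at infinity. The bound on $\partial_jF$ follows by comparing increments. □

We use two classical inequalities. Let $\xi$ be a sum of independent centred variables bounded by a fixed $b$, with variance $v$. Bernstein's inequality is
$$P(|\xi|>y)\le2\exp\{-y^2/(2v+2by/3)\}.$$
Kolmogorov's converse [17, Theorem 5.2.2] states that, for each $\eta>0$,
$$P(\xi>x\sqrt v)\ge\exp\{-(1+\eta)x^2/2\} \tag{19}$$
whenever $x$ and $\sqrt v/x$ exceed a constant depending only on $\eta$ and $b$.

Fix $M$. For $\theta=(t,s_1,\dots,s_k)\in(-\infty,\infty]^k\times B_M^k$ put
$$I_i(\theta)=\prod_{j=1}^kI\big[e_i^j<t^j+n^{-1/2}(X_is_j)^j\big].$$
Let $\mathcal H$ consist of the arrays $h=(h_i)_{i\le n}$ of the form $h_i=\sum_{p=1}^4c_pI_i(\theta_p)$ with $c_p\in\{-1,0,1\}$. Write
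$$S(h)=\sum_i(h_i-\mathsf Eh_i),\qquad \nu(h)=\sum_i\mathsf E|h_i| .$$

**Lemma 2.** *Under* (A1) *and* (A2), *with probability tending to one,*
$$|S(h)|\le C\big(\sqrt{\nu(h)\log n}+\log n\big)\qquad\text{for all }h\in\mathcal H .$$

*Proof.* Take an $n^{-1}$-net of $B_M$ with $O(n^d)$ points. For each $j$ and each net point $s$, put $y_i=n^{-1/2}(X_is)^j$. Choose $-\infty=x_0<\dots<x_n=\infty$ so that $\sum_iP(e_i^j<x_p+y_i)=p$.

If $|s_j-s|\le n^{-1}$ and $x_{p-1}\le t^j\le x_p$, the $j$-th factor of $I_i(\theta)$ lies between
$$I[e_i^j<x_{p-1}+y_i-Cn^{-3/2}]\quad\text{and}\quad I[e_i^j<x_p+y_i+Cn^{-3/2}].$$
Multiplying over $j$, we obtain at most $n^C$ brackets $I_i^-\le I_i(\theta)\le I_i^+$. Since the $f_j$ are bounded, $\sum_i\mathsf E(I_i^+-I_i^-)\le2k$ for large $n$.

Let $h^-$ arise from $h$ by replacing each $I_i(\theta_p)$ with its lower bracket. There are polynomially many such arrays, and
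$$\operatorname{var}S(h^-)\le4\nu(h^-)\le4\nu(h)+32k .$$
By Bernstein's inequality and a union bound, with probability tending to one every $S(h^-)$ obeys the asserted estimate and every bracket has $\sum_i(I_i^+-I_i^-)\le C\log n$. On this event $|S(h)-S(h^-)|\le C\log n$. □

**Proof of Theorem 1.** Put $\lambda_n=na_n=n^{1/4}(\log n)^{1/2}$. For $s,s'\in B_M$ let $u_i=X_is/\sqrt n$, $v_i=X_is'/\sqrt n$ and
$$h_i(t)=I[e_i<t+u_i]-I[e_i<t+v_i].$$
By Taylor's formula, uniformly in $t,s,s'$,
$$n\big(R_n(t,s)-R_n(t,s')\big)=S(h(t))+O(1).$$
Moreover $\nu(h(t))\le C\sqrt n\,|s-s'|$. So Lemma 2 gives, with probability tending to one,
$$a_n^{-1}\|R_n(\cdot,s)-R_n(\cdot,s')\|\le C|s-s'|^{1/2}+o(1)\qquad\text{for all }s,s'\in B_M .$$
As $\delta$ is continuous, a finite net reduces (4) to a single pair $s,s'$, which we now fix.

a) *Decomposition into faces.* Define
$$h_i^j(t)=\big(I[e_i^j<t^j+u_i^j]-I[e_i^j<t^j+v_i^j]\big)\prod_{l\ne j}I[e_i^l<t^l],$$
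and put $S_j(t)=S(h^j(t))$. Choose $c$ so that all $|u_i^j|$ and $|v_i^j|$ are less than $c/\sqrt n$.

The difference $h_i(t)-\sum_jh_i^j(t)$ is bounded by $k+1$. It vanishes unless $e_i^j\in[t^j-c/\sqrt n,\ t^j+c/\sqrt n)$ for two different indices $j$. For each pair of indices, the indicators of this event form an array in $\mathcal H$, with $\nu\le C$ by (18). Lemma 2 yields
$$\sup_t\Big|S(h(t))-\sum_jS_j(t)\Big|=O_P(\log n). \tag{20}$$

Put $\sigma_j^2(t)=\partial_jF(t)\,m_j(s-s')$. We have $\mathsf E|h_i^j(t)|=\partial_jF(t)|u_i^j-v_i^j|+O(n^{-1})$. Hence, uniformly in $t$,
$$\nu(h^j(t))=\sqrt n\,(\sigma_j^2(t)+o(1)),\qquad \operatorname{var}S_j(t)=\sqrt n\,(\sigma_j^2(t)+o(1)). \tag{21}$$

b) *Upper bound.* Fix $j$ and $\eta\in(0,1)$. In this step $C$ does not depend on $\eta$, $n$ is large, and we work on the event of Lemma 2.

Choose $K$ so that $f_j\le\eta^2$ outside $[-K+1,K-1]$. If $|t^j|>K$, then $\nu(h^j(t))\le C\eta^2\sqrt n$, and so $|S_j(t)|\le C\eta\lambda_n$.

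If $|t^j|\le K$, round $t^j$ to a grid of mesh $\eta^2/\sqrt n$. Round each other coordinate to one of finitely many marginal quantiles, crossing an interval of marginal probability at most $\eta^4$. The resulting point $t_*$ ranges over $O(\sqrt n)$ values. By Lemma 1,
$$\nu\big(h^j(t)-h^j(t_*)\big)\le C\eta^2\sqrt n .$$
Lemma 2 and (21) therefore give
$$|S_j(t)-S_j(t_*)|\le C\eta\lambda_n,\qquad|\sigma_j(t)-\sigma_j(t_*)|\le C\eta .$$
Since $\sigma_j$ is bounded, Bernstein's inequality gives, for some $\eta'>0$ independent of $t_*$,
$$P\big(|S_j(t_*)|>(\sigma_j(t_*)+\eta)\lambda_n\big)\le2\exp\Big\{-\frac{(\sigma_j(t_*)+\eta)^2\log n}{2(\sigma_j^2(t_*)+o(1))}\Big\}\le2n^{-1/2-\eta'} .$$
A union bound shows that, with probability tending to one, $|S_j(t)|\le(\sigma_j(t)+C\eta)\lambda_n$ for all $t$. Summing over $j$ and using (20), we obtain
$$\sup_t|S(h(t))|\le\big(\delta(s-s')+o_P(1)\big)\lambda_n .$$

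c) *Lower bound for one face.* Fix $t_0\in\mathbb R^k$ and $j$. Write $t_0[j,x]$ for $t_0$ with its $j$-th coordinate replaced by $x$. Put
$$x_p=t_0^j+2cp/\sqrt n,\qquad \xi_p=S_j(t_0[j,x_p]),\qquad 1\le p\le N=\lfloor\sqrt n/\log n\rfloor .$$
We claim that
$$\max_p\xi_p\ge\big(\sigma_j(t_0)-o_P(1)\big)\lambda_n. \tag{22}$$
If $\sigma_j(t_0)=0$, this follows from (21) and Chebyshev's inequality for $\xi_1$. Suppose that $\sigma_j(t_0)>0$.

For each $i$, the vector $(h_i^j(t_0[j,x_p]))_p$ consists of indicators of disjoint events, all multiplied by the same non-random sign. It is therefore negatively associated. Negative association is preserved by joining independent families and by taking increasing functions of disjoint subfamilies, and it implies negative orthant dependence [11]. Thus
$$P\big(\max_p\xi_p\le y\big)\le\prod_pP(\xi_p\le y).$$

Take $y=(1-\eta)\sigma_j(t_0)\lambda_n$ with $\eta\in(0,1)$. By (21) and the continuity of $\sigma_j$, we have $\operatorname{var}\xi_p\sim\sqrt n\,\sigma_j^2(t_0)$ uniformly in $p$. Since $(1+\eta)(1-\eta)^2<1-\eta$, inequality (19) gives $P(\xi_p>y)\ge n^{-(1-\eta)/2}$ for large $n$. The product is then at most $\exp(-Nn^{-(1-\eta)/2})$, which tends to zero. This proves (22).

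d) *All faces at once.* Let $t$ be the random point whose $j$-th coordinate is the maximising $x_p$ from c), for each $j$. All its coordinates are within $2c/\log n$ of those of $t_0$. For every non-random point $t$ with this property, (18) gives
$$\nu\big(h^j(t)-h^j(t_0[j,t^j])\big)\le C\sqrt n/\log n .$$
Lemma 2 holds simultaneously for all these points. So also at the random point we have $S_j(t)=S_j(t_0[j,t^j])+O_P(n^{1/4})$. By (20) and (22),
$$S(h(t))\ge\Big(\sum_j\sigma_j(t_0)-o_P(1)\Big)\lambda_n .$$
As $t_0$ is arbitrary, this matches the upper bound and proves (4). Taking $s=-Z_n$ and $s'=0$ gives (5). □

**Proof of Theorem 2.** By (6) and a diagonal argument, choose $M_n\to\infty$ so that $\varepsilon_n:=\varepsilon_n(2M_n)\xrightarrow{P}0$. We work on the event $|Z_n|\le M_n$, whose probability tends to one.

Taking $z=Z_n$ shows that the infimum in (8) is at most $\tilde F_n+a_n\rho(Z_n)$. On the other hand, for $|z|\le M_n$, (6) and (7) give
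$$H_z+a_n\rho(z)\ge\tilde F_n-a_n\big(\delta(z-Z_n)+\varepsilon_n-\rho(z)\big)\ge\tilde F_n-a_n\big(\rho(Z_n)+\varepsilon_n\big).$$
So the infimum is uniformly within $a_n(\rho(Z_n)+\varepsilon_n)$ of $\tilde F_n$. The same argument with signs reversed applies to the supremum, and hence the bound holds for their average. □

The lower bound requires two properties of $\mathcal R$.

**Lemma 3.** (a) *Let* $r:B\to[0,\infty]$, *not identically infinite, satisfy* (7) *on a set* $B\subset\mathbb R^d$. *Then there is* $\rho\in\mathcal R$ *with* $\rho\le r$ *on* $B$ *and* $|\rho(z)-\rho(z')|\le\delta(z-z')$ *for all* $z,z'$.

(b) *Let nonnegative, bounded, continuous, nondecreasing functions* $\ell_m$ *increase to* $\ell$. *Then* $V(\ell_m)\uparrow V(\ell)$, *and the infimum* $V(\ell)$ *is attained.*

*Proof.* (a) Put $\rho(z)=\inf_{s\in B}\{r(s)+\delta(z-s)\}$. All the assertions follow from the triangle inequality.

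(b) Choose $\rho_m\in\mathcal R$ with $\mathsf E\ell_m(\rho_m(Z))\le V(\ell_m)+1/m$. By (a), we may take them all with the modulus of continuity $\delta$. A subsequence then converges pointwise either to some $\rho\in\mathcal R$ or to $+\infty$. In the latter case put $\rho=\delta$. In both cases, for every $p$,
$$\lim_mV(\ell_m)\ge\mathsf E\,\ell_p(\rho(Z)).$$
Letting $p\to\infty$ gives $V(\ell)\ge\lim_mV(\ell_m)\ge\mathsf E\ell(\rho(Z))\ge V(\ell)$. □

**Proof of Theorem 3.** The functions
$$\ell_m(x)=\min\Big\{m,\ \inf_{y\ge0}\big(\ell(y)+m|x-y|\big)\Big\}$$
are bounded, Lipschitz and nondecreasing, and they increase to $\ell$. By Lemma 3(b), the infimum (9) is attained, and it suffices to prove (10) for bounded Lipschitz $\ell$.

Write $P_s$ and $\mathsf E_s$ for probability and expectation under $\beta_0+s/\sqrt n$. Put
$$r_n(s)=a_n^{-1}\|T_n-G_{\beta_0+s/\sqrt n}\| .$$
This is a function of the data, and under $P_s$ it is the normalised error of $T_n$.

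Fix $0<b<c$. Let $W_n=J^{-1}\Delta_n$, so that $W_n\xrightarrow{d}Z$ under $P_0$. Define
$$\Lambda_n(s)=I[|W_n|\le c-b]\,\frac{\psi(s-W_n)}{\psi(W_n)} .$$
The ratio equals $\exp(s^\top\Delta_n-\frac12s^\top Js)$. The variables $\Lambda_n(s)$ are uniformly bounded, so (A4) gives $\mathsf E_0(\Lambda_n(s)-L_n(s))_+\to0$ for each $s$. By dominated convergence,
$$\int_{B_c}\mathsf E_s\ell(r_n(s))\,ds\ge\mathsf E_0\int_{B_c}\ell(r_n(s))\Lambda_n(s)\,ds-o(1). \tag{23}$$

The triangle inequality and (6), applied at $\beta_0$, give
$$r_n(s)+r_n(s')\ge\delta(s-s')-\varepsilon_n(c),\qquad s,s'\in B_c .$$
On the event $|W_n|\le c-b$, we may thus apply Lemma 3(a) to the function $z\mapsto r_n(W_n+z)+\varepsilon_n(c)$ on $B_b$. For every such sample, the definition of $V(\ell)$ yields
$$\int_{B_b}\ell(r_n(W_n+z))\psi(z)\,dz\ge V(\ell)-\|\ell\|P(|Z|>b)-C\min\{\varepsilon_n(c),1\}. \tag{24}$$
Furthermore, by weak convergence,
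$$\mathsf E_0\frac{I[|W_n|\le c-b]}{\psi(W_n)}\longrightarrow\operatorname{vol}B_{c-b}.$$
Restrict the inner integral in (23) to $W_n+B_b$, insert (24) and divide by $\operatorname{vol}B_c$. We obtain
$$\liminf_n\sup_{s\in B_c}\mathsf E_s\ell(r_n(s))\ge(1-b/c)^d\big(V(\ell)-\|\ell\|P(|Z|>b)\big).$$
Letting $c\to\infty$ and then $b\to\infty$ proves (10).

Finally, let $\hat\beta_n$ be efficient, let $\ell$ be bounded and continuous, and let $\rho$ minimise (9). By equivariance, the risk of $T_n^\rho$ does not depend on $\beta$. By Theorem 2, its upper limit is at most $\mathsf E\ell(\rho(Z))=V(\ell)$. □
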